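# Strong regularity of convex composite optimization problems without cone reducibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes strong regularity of the KKT system of a convex composite problem whose two functions are arbitrary proper lower semicontinuous convex functions. Wang and Tang proved, under $C^2$-cone reducibility and two further assumptions, that strong regularity is equivalent to primal and dual nondegeneracy. We use a Lipschitz form of nondegeneracy. It coincides with the classical form under their hypotheses, and in general it is strictly weaker than the strong second-order sufficient condition of the opposite problem. We prove that primal and dual Lipschitz nondegeneracy together are equivalent to strong regularity, at every KKT point, unless the linear operator lies in an exceptional set covered by countably many Lipschitz hypersurfaces. This set is empty for semialgebraic functions and can have codimension one in general. We also determine exactly when classical nondegeneracy is equivalent to the second-order condition, and we answer a question of Benko and Rockafellar in the negative.

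## 1 Introduction

The subject of this paper is the convex composite optimization problem
$$
(P')\qquad \min_{x\in\mathbb R^n}\ f(\mathcal Ax-b)+h(\mathcal Bx-c),
$$
where $f$ and $h$ are proper lower semicontinuous (lsc) convex functions on $\mathbb R^{m_1}$ and $\mathbb R^{m_2}$, and $\mathcal A,\mathcal B$ are linear. Put $m=m_1+m_2$, $g(y_1,y_2)=f(y_1)+h(y_2)$ and $Kx=(\mathcal Ax,\mathcal Bx)$. Problem $(P')$ and its dual are the members with $(p,q)=(0,-(b,c))$ of the families
$$
\min_x\ \{g(Kx+q)-\langle p,x\rangle\},\qquad \min_\mu\ \{g^*(\mu)-\langle q,\mu\rangle\mid K^*\mu=p\}.
$$
Their Karush–Kuhn–Tucker (KKT) points form the set
$$
S(p,q)=\{(x,\mu)\mid K^*\mu=p,\ \mu\in\partial g(Kx+q)\}.
$$
We allow any reference parameter $(\bar p,\bar q)$. The KKT system then reads
$$
\widehat R(x,\mu):=\big(K^*\mu-\bar p,\ \mu-\operatorname{Prox}_{g^*}(Kx+\bar q+\mu)\big)=0 .
$$
A solution $(\bar x,\bar\mu)$ is *strongly regular*, in the sense of Robinson [1], if $S$ has a single-valued Lipschitz localization at $(\bar p,\bar q)$ for $(\bar x,\bar\mu)$.

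For linear semidefinite programs, Chan and Sun [2] showed that strong regularity amounts to primal and dual nondegeneracy. Wang and Tang [3], building on [4], extended this to $(P')$. Their Theorem 1 identifies primal/dual nondegeneracy with the dual/primal strong second-order sufficient condition (SSOSC) when the relevant solution set is a singleton. Their Theorem 2 lists seven equivalent forms of strong regularity. It requires $f,h,f^*,h^*$ to be $C^2$-cone reducible and to satisfy two coderivative assumptions.

Later work relaxed these hypotheses. Mordukhovich, Tang and Wang [5] showed that, under cone reducibility alone, nondegeneracy implies the second-order qualification condition (SOQC). Related first-order criteria appear in [6, 7], and Ma and Sun [8] treat the Aubin property over cone reducible sets. For arbitrary convex $g$, the closest result is that of Gfrerer and Outrata [9], which builds on [10]. It characterizes strong regularity by the SOQC together with strong variational sufficiency. For $(P')$, these two conditions are the dual and primal SSOSC. Benko and Rockafellar [11] showed that uniform tilt stability gives full stability once the derivative of $x$ with respect to $q$ is assumed bounded.

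Without structural assumptions, the sets $\partial g(K\bar x+\bar q)$ and $\partial g^*(\bar\mu)$ cannot decide strong regularity: compare $g(y)=y^2$ and $g(y)=y^4$ with $K=1$. We therefore give nondegeneracy a modulus. Writing $\Delta$ for the difference between two nearby points of $\operatorname{gph}S$, we require
$$
\Delta p=0\ \Rightarrow\ \|\Delta\mu\|\le\kappa\|\Delta q\|,\qquad\qquad \Delta q=0\ \Rightarrow\ \|\Delta x\|\le\kappa\|\Delta p\|. \tag{1.1}
$$
These conditions impose no bound on the dependence of $x$ on $q$, or of $\mu$ on $p$. Each is strictly weaker than its counterpart in [9].

Our main result (Theorems 2 and 3) is that, with nondegeneracy read as (1.1), the seven statements of [3] are equivalent for all convex $f,h$ and almost every $(\mathcal A,\mathcal B)$. The exceptional operators do not depend on $b$, $c$ or the KKT point, and they affect only one of the seven statements. The proof cannot treat the primal and dual sides separately as in [3], because the one-sided equivalence can fail for almost every operator.

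Section 2 collects the tools. Section 3 compares nondegeneracy with the SSOSC, and Section 4 proves the main result. Section 5 gives examples showing its sharpness, and Section 6 concludes.

### 1.1 Additional notations

Matrices carry the Frobenius norm. For a Lipschitz map $F$, $\partial_BF$ is the B-subdifferential and $\partial F=\operatorname{conv}\partial_BF$ is Clarke's generalized Jacobian. A subset of $\mathbb R^N$ is *thin* if it is covered by countably many rotated graphs of Lipschitz functions on $\mathbb R^{N-1}$. Thin sets have Lebesgue measure zero and Hausdorff dimension at most $N-1$.

## 2 Preliminaries

Let $r$ be a proper lsc convex function, $\bar\mu\in\partial r(\bar y)$ and $\bar z=\bar y+\bar\mu$. The map $\operatorname{Prox}_r$ is a nonexpansive gradient of a convex function. Hence every $U\in\partial\operatorname{Prox}_r(\bar z)$ is symmetric with $0\preceq U\preceq I$. Moreover, $\partial\operatorname{Prox}_{r^*}(\bar z)=I-\partial\operatorname{Prox}_r(\bar z)$. For any symmetric $U$ with $0\preceq U\preceq I$, diagonalization gives
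$$
a=U\zeta,\ \ e=(I-U)\zeta\quad\Longrightarrow\quad Ue=(I-U)a,\quad \|Ue\|^2\le\langle a,e\rangle. \tag{2.1}
$$

A *secant sequence* consists of two sequences $(y_k,\mu_k)$ and $(y_k',\mu_k')$ in $\operatorname{gph}\partial r$, both converging to $(\bar y,\bar\mu)$. The mean value theorem and upper semicontinuity of the generalized Jacobian [12, Propositions 2.6.5 and 2.6.2] give
$$
\Delta y_k=U_k(\Delta y_k+\Delta\mu_k), \tag{2.2}
$$
where $0\preceq U_k\preceq I$ and all cluster points of $\{U_k\}$ lie in $\partial\operatorname{Prox}_r(\bar z)$. Thus (2.1) applies with $a=\Delta y_k$ and $e=\Delta\mu_k$.

Define
$$
V_r(\bar y)=\operatorname{span}\big(\partial r(\bar y)-\partial r(\bar y)\big),\qquad Z_r(\bar y,\bar\mu)=\bigcup_{U\in\partial\operatorname{Prox}_r(\bar z)}\ker U,
$$
and, as in [3, 4],
$$
\Gamma_r(\bar y,\bar\mu)(w)=\inf\{\langle w,\zeta-w\rangle\mid w=U\zeta,\ U\in\partial\operatorname{Prox}_r(\bar z)\}.
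$$
The equivalence of (a) and (c) below is contained in [9, Theorem 2.8 and the proof of Theorem 3.1].

**Lemma 1.** *The following are equivalent:*

- *(a) $w\in Z_r(\bar y,\bar\mu)$;*
- *(b) $\Gamma_{r^*}(\bar\mu,\bar y)(w)=0$;*
- *(c) there are a secant sequence and $t_k\to0^+$ with $\Delta y_k/t_k\to0$ and $\Delta\mu_k/t_k\to w$.*

*Moreover, $\Gamma_{r^*}(\bar\mu,\bar y)\ge0$ and $V_r(\bar y)\subseteq Z_r(\bar y,\bar\mu)$.*

*Proof.* By (2.1), $\Gamma_{r^*}(\bar\mu,\bar y)(w)\ge\min\{\|Uw\|^2\mid U\in\partial\operatorname{Prox}_r(\bar z)\}$. If $Uw=0$, the choice $\zeta=w$ gives the value zero. So (a) and (b) are equivalent.

Under (c), $U_k\Delta\mu_k/t_k=(I-U_k)\Delta y_k/t_k\to0$, which gives (a). Conversely, let $Uw=0$. Since $U$ is a convex combination of positive semidefinite elements of $\partial_B\operatorname{Prox}_r(\bar z)$, one of these annihilates $w$. Hence there are differentiability points $z_k\to\bar z$ with $\operatorname{Prox}_r'(z_k)w\to0$. For sufficiently small $t_k$, the graph points $(\operatorname{Prox}_r z,\ z-\operatorname{Prox}_r z)$ with $z=z_k$ and $z=z_k+t_kw$ satisfy (c).

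Finally, let $w\in V_r(\bar y)$. Choose $\mu_k\in\operatorname{ri}\partial r(\bar y)$ converging to $\bar\mu$. Then (c) holds with $y_k=y_k'=\bar y$ and $\mu_k'=\mu_k+t_kw$ for small $t_k$. ∎

**Definition 1.** The function $r$ is *$C^{1,1}$-reducible* at $\bar y$ if $\operatorname{epi}r$ coincides with $\Xi^{-1}(Q)$ near $\bar\zeta=(\bar y,r(\bar y))$. Here $\Xi$ has a Lipschitz derivative, $\Xi'(\bar\zeta)$ is onto, and $Q$ is a closed convex set whose tangent cone at $\Xi(\bar\zeta)$ is pointed.

This class contains the $C^2$-cone reducible functions. It also contains every convex function with a locally Lipschitz gradient, such as the Huber loss. For the $C^2$-cone reducible case of the next lemma, compare [5, 7].

**Lemma 2.** *If $r$ is $C^{1,1}$-reducible at $\bar y$, then $Z_r(\bar y,\bar\mu)=V_r(\bar y)$.*

*Proof.* Near $\bar\zeta$ we have $\mathcal N_{\operatorname{epi}r}(\zeta)=\Xi'(\zeta)^*\mathcal N_Q(\Xi(\zeta))$ by [13, Exercise 6.7]. By pointedness, $\mathcal N_Q(\Xi(\bar\zeta))$ has nonempty interior. Therefore
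$$
\operatorname{rge}\Xi'(\bar\zeta)^*=\operatorname{span}\mathcal N_{\operatorname{epi}r}(\bar\zeta)=(V_r(\bar y)\times\{0\})+\mathbb R(\bar\mu,-1). \tag{2.3}
$$
Let $w$ satisfy Lemma 1(c), and put $\zeta_k=(y_k,r(y_k))$ and $\zeta_k'=(y_k',r(y_k'))$. The subgradient inequality gives $\zeta_k,\zeta_k'\to\bar\zeta$ and $\|\Delta\zeta_k\|=O(\|\Delta y_k\|)=o(t_k)$.

Write $(\mu_k,-1)=\Xi'(\zeta_k)^*\lambda_k$ and $(\mu_k',-1)=\Xi'(\zeta_k')^*\lambda_k'$. Since $\Xi'(\bar\zeta)^*$ is injective, $\lambda_k'$ is bounded, and so
$$
(\Delta\mu_k,0)=\Xi'(\zeta_k)^*\Delta\lambda_k+o(t_k).
$$
Thus $\Delta\lambda_k/t_k$ is bounded and $(w,0)\in\operatorname{rge}\Xi'(\bar\zeta)^*$. By (2.3), $w\in V_r(\bar y)$. ∎

The following covering lemma is classical; see [14, Chapter IX].

**Lemma 3.** *Let $E\subseteq\mathbb R^N$. Suppose that each $a\in E$ has a unit vector $e$ and numbers $\theta\in(0,1)$, $\delta>0$ such that $\langle e,a'-a\rangle\le\theta\|a'-a\|$ for all $a'\in E$ with $\|a'-a\|<\delta$. Then $E$ is thin.*

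*Proof.* After increasing $\theta$ and decreasing $\delta$, we may take $(e,\theta,\delta)$ from a fixed countable set. Split $E$ into countably many pieces, each with a common triple and diameter less than $\delta$. On a piece, $|\langle e,a'-a\rangle|\le\theta\|a'-a\|$. So the piece is the graph of a Lipschitz function on a subset of $e^\perp$, and that function extends to $e^\perp$. ∎

Besides invariance of domain and the basic properties of the Brouwer degree [15], we use three known facts.

- **(F1)** Let $v$ be $C^1$ on an open set, with bounded distributional Laplacian. Then $v\in W^{2,\ell}_{\rm loc}$ for every $\ell<\infty$, by [16, Theorem 9.9] and Weyl's lemma. Consequently $\nabla v$ is locally Hölder with every exponent below $1$. It is also differentiable almost everywhere, with derivative equal to its weak derivative [17, Sections 5.6.2 and 5.8.3].
- **(F2)** If $E\subseteq\mathbb R^N$ is definable in an o-minimal structure on the real field, then $(\operatorname{cl}E)\setminus E$ is a finite union of $C^1$ manifolds of dimension less than $N$ [18]. In particular, it is thin.
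- **(F3)** In a polynomially bounded o-minimal structure, a definable function of $t>0$ either vanishes for small $t$ or is asymptotic to $\alpha t^\lambda$ as $t\downarrow0$, with $\alpha\ne0$. Every other o-minimal structure on the real field defines the exponential function [19]. The semialgebraic and globally subanalytic structures are polynomially bounded.

## 3 The nondegeneracy conditions and the SSOSC

Fix $(\bar x,\bar\mu)\in S(\bar p,\bar q)$ and put $\bar y=K\bar x+\bar q$. Then $S(\bar p,\bar q)=X\times\Lambda$, where $X$ and $\Lambda$ are the primal and dual solution sets.

The directional epiderivative of $g$ at $\bar y$ is the support function of $\partial g(\bar y)$, so its lineality space is $V_g(\bar y)^\perp$. Taking orthogonal complements, the primal and dual nondegeneracy conditions of [3] become
$$
\text{(NP)}\quad \ker K^*\cap V_g(\bar y)=\{0\},\qquad\qquad \text{(ND)}\quad Kd\in V_{g^*}(\bar\mu)\Rightarrow d=0 .
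$$
The primal and dual SSOSC are
$$
\sup_{\mu\in\Lambda}\Gamma_g(\bar y,\mu)(Kd)>0\qquad\forall\, d\ne0, \tag{3.1}
$$
$$
\sup_{x\in X}\Gamma_{g^*}(\bar\mu,Kx+\bar q)(w)>0\qquad\forall\, w\in\ker K^*\setminus\{0\}. \tag{3.2}
$$
The restriction to $\ker K^*$ is absent from the display in [3], but it is used in the proof there. By Lemma 1, keeping only the terms $\mu=\bar\mu$ and $x=\bar x$ gives
$$
\text{(SP)}\quad Kd\in Z_{g^*}(\bar\mu,\bar y)\Rightarrow d=0,\qquad\qquad \text{(SD)}\quad \ker K^*\cap Z_g(\bar y,\bar\mu)=\{0\}.
$$
Condition (SD) is the SOQC [9, Theorem 3.1]. We now state (1.1) precisely.

**Definition 2.** *Primal*, respectively *dual*, *Lipschitz nondegeneracy* holds if there are an open neighborhood $O$ of $(\bar y,\bar\mu)$ and $\kappa>0$ such that, for any two points of $O\cap\operatorname{gph}\partial g$ and any $d\in\mathbb R^n$,
$$
\text{(LP)}\qquad K^*\Delta\mu=0\ \Rightarrow\ \|\Delta\mu\|\le\kappa\|\Delta y-Kd\|,
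$$
respectively
$$
\text{(LD)}\qquad \Delta y=Kd\ \Rightarrow\ \|d\|\le\kappa\|K^*\Delta\mu\|.
$$

We call $(O,\kappa)$ *rational* if $O$ is a ball with rational center and radius and $\kappa$ is an integer. The pair in Definition 2 can always be taken rational.

For given $g$, the six lettered conditions depend only on $(K,\bar y,\bar\mu)$. So does strong regularity, since $S(p,q+Kd)=S(p,q)-(d,0)$. Every triple with $\bar\mu\in\partial g(\bar y)$ occurs, because $(0,\bar\mu)\in S(K^*\bar\mu,\bar y)$.

**Theorem 1.** *Let $f$ and $h$ be proper lsc convex functions.*

1. *One has* (SD) ⇒ (LP) ⇒ (NP) *and* (SP) ⇒ (LD) ⇒ (ND).
2. *For fixed $(\bar y,\bar\mu)$, the conditions in the first chain are equivalent for all $n$ and $K$ if and only if*
$$Z_g(\bar y,\bar\mu)=V_g(\bar y). \tag{3.3}$$
*The same is true of the second chain if and only if*
$$Z_{g^*}(\bar\mu,\bar y)=V_{g^*}(\bar\mu). \tag{3.4}$$
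*Equality (3.3) holds if $f,h$ are $C^{1,1}$-reducible at the components of $\bar y$. Equality (3.4) holds if $f^*,h^*$ are $C^{1,1}$-reducible at the components of $\bar\mu$.*
3. *If (3.3) holds and $\bar x\in\operatorname{ri}X$, then* (NP) *is equivalent to (3.2). If (3.4) holds and $\bar\mu\in\operatorname{ri}\Lambda$, then* (ND) *is equivalent to (3.1).*
4. *If $f,h$ are definable in an o-minimal structure, then for all $K$ outside a thin set,* (SD) ⇔ (LP) *and* (SP) ⇔ (LD) *at every point of $\operatorname{gph}\partial g$.*

*Proof.* 1. Suppose that (LP) fails. Then there are a secant sequence and vectors $d_k$ with $K^*\Delta\mu_k=0$ and $\|\Delta\mu_k\|>k\|\Delta y_k-Kd_k\|$. By (2.1) and (2.2),
$$
\|U_k\Delta\mu_k\|^2\le\langle\Delta y_k-Kd_k,\Delta\mu_k\rangle\le\|\Delta\mu_k\|^2/k .
$$
A cluster point of $\Delta\mu_k/\|\Delta\mu_k\|$ therefore violates (SD).

If (LD) fails, we have instead $\Delta y_k=Kd_k$ and $\|d_k\|>k\|K^*\Delta\mu_k\|$. Then
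$$
\|(I-U_k)Kd_k\|^2\le\langle d_k,K^*\Delta\mu_k\rangle\le\|d_k\|^2/k,
$$
and a cluster point of $d_k/\|d_k\|$ violates (SP).

Next let $w\in\ker K^*\cap V_g(\bar y)$, and choose $\mu\in\operatorname{ri}\partial g(\bar y)$ near $\bar\mu$. For small $t>0$, condition (LP) applied to $(\bar y,\mu)$, $(\bar y,\mu+tw)$ and $d=0$ gives $w=0$. Similarly, if $Kd\in V_{g^*}(\bar\mu)$, apply (LD) to $(y,\bar\mu)$ and $(y+tKd,\bar\mu)$, with $y\in\operatorname{ri}\partial g^*(\bar\mu)$ near $\bar y$. This gives $d=0$.

2. Sufficiency is clear from part 1. If $w\in Z_g\setminus V_g$, the orthogonal projector $K$ onto $w^\perp$ satisfies (NP) but not (SD). If $w\in Z_{g^*}\setminus V_{g^*}$, the map $Kd=dw$ on $\mathbb R$ satisfies (ND) but not (SP). The last assertions follow from Lemma 2, since $Z_g\subseteq Z_f\times Z_h$ and $V_g=V_f\times V_h$, and likewise for the conjugates.

3. Under (3.3), (NP) gives (SD), and hence (3.2). For the converse, note that $g$ is affine on the set $KX+\bar q\subseteq\partial g^*(\bar\mu)$, whose relative interior contains $\bar y$. For $\mu\in\partial g(\bar y)$, the function $g-\langle\mu,\cdot\rangle$ is minimal at $\bar y$, so it is constant on this set. Thus, for every $x\in X$,
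$$
\partial g(\bar y)\subseteq\partial g(Kx+\bar q),\qquad V_g(\bar y)\subseteq Z_g(Kx+\bar q,\bar\mu).
$$
The supremum in (3.2) therefore vanishes on $V_g(\bar y)$, and (3.2) implies (NP). The second assertion follows by the same argument, since $g^*$ is affine on $\Lambda\subseteq\partial g(\bar y)$.

4. Suppose that (LP) holds with a rational pair $(O,\kappa)$ and that a unit vector $w$ violates (SD). Let $\mathcal F$ be the definable set of operators for which (LP) fails with this pair. Take a secant sequence for $w$ from Lemma 1(c), and put
$$
w_k=\Delta\mu_k/\|\Delta\mu_k\|,\qquad K_k=(I-w_kw_k^{T})K.
$$
Then $K_k\to K$, $K_k^*\Delta\mu_k=0$ and $\|\Delta y_k\|=o(\|\Delta\mu_k\|)$. Hence $K\in(\operatorname{cl}\mathcal F)\setminus\mathcal F$. This set is thin by (F2), and there are countably many rational pairs.

If a unit vector $d$ violates (SP), take a secant sequence with $\Delta y_k/t_k\to Kd$ and $\Delta\mu_k/t_k\to0$. The same argument applies to (LD), with $K_k=K+(\Delta y_k/t_k-Kd)d^T$. ∎

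Parts 2 and 3 contain [3, Theorem 1]. They remove its coderivative assumption and weaken its reducibility and singleton hypotheses.

## 4 The characterization of strong regularity

### 4.1 The regularity of the value function

We first record what (LP) and (LD) give for every operator.

**Proposition 1.** *Let* (LP) *and* (LD) *hold with $(O,\kappa)$. There are closed balls $B_1,B_2$ centered at $\bar p,\bar q$ such that $S$ has a continuous single-valued localization*
$$\sigma(p,q)=(x(p,q),\mu(p,q))$$
*on $B_1\times B_2$, with $(Kx(p,q)+q,\mu(p,q))\in O$. Moreover:*

1. *$x(\cdot,q)$ and $\mu(p,\cdot)$ are $\kappa$-Lipschitz.*
2. *$\sigma$ is Hölder with every exponent below $1$, and is differentiable almost everywhere.*
3. *If either partial Jacobian $\partial_qx$ or $\partial_p\mu$ is essentially bounded near $(\bar p,\bar q)$, then $(\bar x,\bar\mu)$ is strongly regular.*

*Proof.* Put
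$$
\Psi(x,z)=\big(K^*\operatorname{Prox}_{g^*}(z),\ \operatorname{Prox}_g(z)-Kx\big).
$$
The map $(x,z)\mapsto(\Psi(x,z),x,\operatorname{Prox}_{g^*}(z))$ is a homeomorphism of $\mathbb R^{n+m}$ onto $\operatorname{gph}S$, with $z=Kx+q+\mu$. Choose an open ball $N$ about $(\bar x,\bar y+\bar\mu)$ on which $(\operatorname{Prox}_gz,\operatorname{Prox}_{g^*}z)\in O$.

Taking $d=\Delta x$ in (LP) and (LD) gives (1.1) on this part of the graph. In particular, $\Psi$ is injective on $N$. By invariance of domain, $\Psi(N)$ is open and the inverse of $\Psi|_N$ is continuous. This defines $\sigma$ on $\Psi(N)$. Choosing $B_1\times B_2\subseteq\Psi(N)$ proves part 1.

Let $v(p,q)=g(Kx(p,q)+q)-\langle p,x(p,q)\rangle$. For two parameters with solutions $(x,\mu)$ and $(x',\mu')$, the subgradient inequalities give
$$
\langle\mu,q'-q\rangle-\langle x',p'-p\rangle\ \le\ v(p',q')-v(p,q)\ \le\ \langle\mu',q'-q\rangle-\langle x,p'-p\rangle .
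$$
Hence $v$ is $C^1$ and $\nabla v=(-x,\mu)$. By (1.1), each partial derivative of $v$ is $\kappa$-Lipschitz in its own variable. So the distributional Laplacian of $v$ is bounded, and (F1) gives part 2.

The weak Hessian of $v$ is symmetric, so $\partial_p\mu=-(\partial_qx)^T$ almost everywhere. Under the hypothesis of part 3, all four blocks of the weak derivative of $\sigma$ are bounded near $(\bar p,\bar q)$. Thus $\sigma$ is Lipschitz there. ∎

### 4.2 The exceptional operators

Let $\mathcal E$ be the set of $K\in\mathbb R^{m\times n}$ such that, at some point of $\operatorname{gph}\partial g$, conditions (LP) and (LD) hold but strong regularity fails. This set depends only on $f$, $h$ and $n$.

Degree and determinant signs have long been used in stability theory; see Kojima [20] and Ma and Sun [8]. Here we use them to compare two nearby operators.

**Theorem 2.** *For any proper lsc convex functions $f$ and $h$, the set $\mathcal E$ is thin. If $f$ and $h$ are definable in a polynomially bounded o-minimal structure, then $\mathcal E$ is empty.*

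*Proof.* Fix a rational pair $(O,\kappa)$, and let $\mathcal G$ be the set of operators that satisfy (LP) and (LD) with this pair. Let $\mathcal E_0$ consist of those $K\in\mathcal G$ for which strong regularity fails at some point of $O\cap\operatorname{gph}\partial g$. Since $\mathcal E$ is a countable union of such sets, it suffices to prove both assertions for $\mathcal E_0$.

Fix $K\in\mathcal E_0$, and apply Proposition 1 at a point where strong regularity fails. Let $\rho$ be the radius of $B_2$. Choose $\delta>0$ with
$$
\kappa\delta<1,\qquad 2\delta\max_{B_1\times B_2}\|x(p,q)\|<\rho. \tag{4.1}
$$
Call $T\in\mathbb R^{m\times n}$ *admissible* if $\|T\|<\delta$ and $K+T\in\mathcal G$. For admissible $T$ and $p\in B_1$, define
$$
\Theta(q)=q-Tx(p,q),\qquad q\in B_2 .
$$

*Step 1: $\Theta$ is injective.* If $\Theta(q)=\Theta(q')$, then $\Delta q=T\Delta x$. The corresponding points of $O\cap\operatorname{gph}\partial g$ satisfy $\Delta y=(K+T)\Delta x$ and $K^*\Delta\mu=0$. Apply (LD) for $K+T$, and then (LP) for $K$:
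$$
\|\Delta x\|\le\kappa\|T^*\Delta\mu\|\le\kappa^2\|T\|\,\|\Delta q\|\le\kappa^2\delta^2\|\Delta x\|.
$$
By (4.1), $\Delta x=0$, and so $q=q'$.

*Step 2: a sign condition.* By (4.1), the point $\Theta(\bar q)$ lies in $\operatorname{int}B_2$. Also, for $\tau\in[0,1]$, the map $q\mapsto q-\tau Tx(p,q)$ does not take this value on the boundary of $B_2$. Homotopy invariance gives
$$
\deg(\Theta,\operatorname{int}B_2,\Theta(\bar q))=1.
$$
By Step 1, the connected set $\Theta(\operatorname{int}B_2)$ misses the image of the boundary. So the degree equals $1$ at $\Theta(q)$ for every $q\in\operatorname{int}B_2$, and $q$ is the only preimage. If $\Theta$ has a nonsingular derivative at $q$, the sign of its determinant is this degree. Therefore
$$
\det(I_m-TM)\ge0 \tag{4.2}
$$
for every admissible $T$ and every Jacobian $M=\partial_qx(p,q)$ at an interior differentiability point of $\sigma$.

*Step 3: a forbidden cone.* By Proposition 1(3), there are such Jacobians $M_j$ with $\|M_j\|\to\infty$. Consider the polynomials
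$$
\phi_j(T)=\det(I_m-TM_j)=1-\operatorname{tr}(TM_j)+\text{terms of higher degree}.
$$
Each entry of $T$ affects only one row of $I_m-TM_j$. Thus $\phi_j$ lies in the finite-dimensional space of polynomials that are affine in each entry of $T$. The norms of the coefficient vectors of $\phi_j$ tend to infinity. Dividing by these norms and passing to a subsequence, we obtain a limit $\phi\ne0$ in the same space, with $\phi(0)=0$. By (4.2), $\phi(T)\ge0$ for every admissible $T$.

Let $\phi_*$ be the nonzero homogeneous part of $\phi$ of lowest degree. This degree is positive, so each monomial of $\phi_*$ is odd in some variable. Hence $\phi_*$ has mean zero on the unit sphere, and $\phi_*(T_0)<0$ for some unit matrix $T_0$. It follows that, for some $\theta\in(0,1)$, we have $\phi(T)<0$ for all sufficiently small $T$ with $\langle T_0,T\rangle>\theta\|T\|$.

No such $T$ is admissible. Thus
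$$
\langle T_0,K'-K\rangle\le\theta\|K'-K\|\qquad\text{for all }K'\in\mathcal G\text{ near }K .
$$
Since $K\in\mathcal E_0$ was arbitrary and $\mathcal E_0\subseteq\mathcal G$, Lemma 3 shows that $\mathcal E_0$ is thin.

*Step 4: the polynomially bounded case.* In this case $\Psi$ is definable. So are $\sigma$ and its modulus of continuity $\omega(t)$ on $B_1\times B_2$. Proposition 1(2) gives $\omega(t)=O(t^\gamma)$ for every $\gamma<1$. By (F3), $\omega(t)=O(t)$. Hence $\sigma$ is Lipschitz, which contradicts $K\in\mathcal E_0$. ∎

### 4.3 The equivalent conditions

We can now extend [3, Theorem 2]. The statements are numbered as they are there.

**Theorem 3.** *Let $f$ and $h$ be proper lsc convex functions, and let $(\bar x,\bar\mu)$ be a KKT point. Consider the following statements.*

1. *The primal SSOSC (3.1) and* (LP) *hold.*
2. *Every element of $\partial\widehat R(\bar x,\bar\mu)$ is nonsingular.*
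3. *The point $(\bar x,\bar\mu)$ is strongly regular.*
4. *$\widehat R$ has a Lipschitz local inverse at $(\bar x,\bar\mu)$.*
5. *Both* (LP) *and* (LD) *hold.*
6. *Both (3.1) and (3.2) hold.*
7. *The dual SSOSC (3.2) and* (LD) *hold.*

*Statements 1–4, 6 and 7 are equivalent, and they imply 5. All seven are equivalent in each of the following cases:*

- *(a) $(\mathcal A,\mathcal B)$ lies outside the thin set $\mathcal E$;*
- *(b) $f$ and $h$ are definable in a polynomially bounded o-minimal structure;*
- *(c) at least one of (3.3) and (3.4) holds.*

*Proof.* Write (S) for the conjunction of (SP) and (SD). Its equivalence with 3 is the convex case of the results of [9]; we include a short proof.

*(S) ⇒ 2.* The elements of $\partial\widehat R(\bar x,\bar\mu)$ are the maps
$$
(d,e)\mapsto\big(K^*e,\ e-(I-U)(Kd+e)\big),\qquad U\in\partial\operatorname{Prox}_g(\bar y+\bar\mu).
$$
If $(d,e)$ is in the kernel, then (2.1) applies with $\zeta=Kd+e$ and $a=Kd$. Since $\langle Kd,e\rangle=0$, we get $Ue=0=(I-U)Kd$. Now (SD) gives $e=0$ and (SP) gives $d=0$.

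*2 ⇒ 4 ⇒ 3.* The first implication is Clarke's inverse function theorem [12, Theorem 7.1.1]. The second follows from
$$
\widehat R(x,\mu)=(r_1,r_2)\iff(x,\mu-r_2)\in S(\bar p+r_1-K^*r_2,\ \bar q+r_2).
$$

*3 ⇒ (S).* Let $w\in\ker K^*\cap Z_g(\bar y,\bar\mu)$, and take a secant sequence for $w$. With $x_k=x_k'=\bar x$, it gives points of $\operatorname{gph}S$ whose parameters differ by $(K^*\Delta\mu_k,\Delta y_k)=o(t_k)$. Strong regularity forces $w=0$.

If $Kd\in Z_{g^*}(\bar\mu,\bar y)$, take a secant sequence with $\Delta y_k=t_kKd+o(t_k)$ and $\Delta\mu_k=o(t_k)$. With $x_k=\bar x$ and $x_k'=\bar x+t_kd$, the parameters again differ by $o(t_k)$. Hence $d=0$.

*(S) ⇒ 1, 5, 6, 7.* This follows from Theorem 1(1), since (SP) implies (3.1) and (SD) implies (3.2).

*6 ⇒ (S).* For all $x\in X$ and $\mu\in\Lambda$,
$$
K(x-\bar x)\in V_{g^*}(\mu),\qquad \mu-\bar\mu\in\ker K^*\cap V_g(Kx+\bar q).
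$$
By Lemma 1, the suprema in (3.1) and (3.2) vanish at $x-\bar x$ and $\mu-\bar\mu$, respectively. So $X$ and $\Lambda$ are singletons, and 6 reduces to (S).

*1 ⇒ 3.* Condition (LP) gives (NP), so $\Lambda=\{\bar\mu\}$. Thus (SP) holds, and with it (LD), so Proposition 1 applies. Suppose that $x(p,\cdot)$ is not Lipschitz near $\bar q$, uniformly for $p$ near $\bar p$. Then there are pairs of parameters converging to $(\bar p,\bar q)$ with $\Delta p_k=0$ and $\|\Delta q_k\|=o(t_k)$, where $t_k=\|\Delta x_k\|$. Along a subsequence, $\Delta x_k/t_k\to d\ne0$. Then $\Delta y_k/t_k\to Kd$ and $\|\Delta\mu_k\|\le\kappa\|\Delta q_k\|=o(t_k)$. By Lemma 1, this contradicts (SP). Hence $\partial_qx$ is locally bounded, and Proposition 1(3) gives 3.

*7 ⇒ 3.* Here (LD) gives (ND), so $X=\{\bar x\}$. Thus (SD) and (LP) hold. Suppose that $\mu(\cdot,q)$ is not uniformly Lipschitz near the reference point. Then there are pairs with $\Delta q_k=0$ and $\|K^*\Delta\mu_k\|=\|\Delta p_k\|=o(\|\Delta\mu_k\|)$. They also satisfy $\|\Delta y_k\|\le\kappa\|K\|\|\Delta p_k\|=o(\|\Delta\mu_k\|)$, which contradicts (SD). Proposition 1(3) again gives 3.

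Finally, 5 implies 3 in cases (a) and (b), by the definition of $\mathcal E$ and Theorem 2. In case (c), Theorem 1(2) shows that 5 implies 7 or 1. ∎

**Corollary 1.** *If (3.3) and (3.4) hold, the seven statements remain equivalent with* (NP) *and* (ND) *in place of* (LP) *and* (LD). *In particular, [3, Theorem 2] holds without its Assumptions 2.2 and 2.3, and with $C^{1,1}$-reducibility at the reference points in place of its Assumption 2.1.*

*Proof.* Combine Theorem 1(2) with Theorem 3(c). ∎

**Remark 1.** The set $\mathcal E$ is invariant under $K\mapsto KL$ for invertible $L$. By Fubini's theorem, case (a) therefore also covers the model $\mathcal A=I$ for almost every $\mathcal B$.

## 5 Examples

Throughout this section $n=1$, $m=2$, $f=g$, the term $h$ is absent, and the reference point is the origin.

### 5.1 The exceptional set can have codimension one

We adapt a classical example from potential theory. Let
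$$
\psi(a,t)=at\log(a^2+t^2)-2a^2+2t^2,\qquad \psi(0,0)=0 .
$$
This function is $C^1$. Off the origin,
$$
\psi_{aa}=\frac{2at}{a^2+t^2}\Big(3-\frac{2a^2}{a^2+t^2}\Big)-4\in[-7,-1],
$$
and similarly $\psi_{tt}\in[1,7]$. Hence $g(s,t)=\max_a\{as+\psi(a,t)\}$ is finite and convex. The maximizer is unique, and
$$
(a,u)\in\partial g(s,t)\iff s=-\psi_a(a,t),\quad u=\psi_t(a,t).
$$
For $Kx=(x,0)$, conditions (LP) and (LD) hold with $\kappa=7$. However, for $p=0$ and $q=(0,t)$ the solution is $x=-t\log t^2$, so strong regularity fails.

Thus $\mathcal E$ contains a punctured line in $\mathbb R^2$. By (F3), this $g$ is definable in every o-minimal structure that is not polynomially bounded. Both assertions of Theorem 2 are therefore sharp.

### 5.2 The one-sided equivalence can fail for almost every operator

Let $\rho_k=8^{-k}$ and $y_k=(4\rho_k,0)$. Choose orthonormal bases $(\tau_k,w_k)$ of $\mathbb R^2$ so that every unit vector is a cluster point of $\{w_k\}$.

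Fix a smooth $\chi\ge0$ with compact support in $(-1,1)$ and $\chi(0)=1$. Mollifying $|t|\chi(t)$ gives smooth functions $\eta_k$, supported in $(-1,1)$, such that $|\eta_k|$, $|\eta_k'|$ and $-\eta_k''$ are uniformly bounded above and $\rho_k^2\eta_k''(0)\to\infty$. Put
$$
g(y)=\|y\|^4+\varepsilon\sum_{k\ge1}\rho_k^4\,\chi\Big(\frac{\langle\tau_k,y-y_k\rangle}{\rho_k}\Big)\,\eta_k\Big(\frac{\langle w_k,y-y_k\rangle}{\rho_k}\Big).
$$
The summands are supported in the disjoint annuli $A_k=\{2\rho_k<\|y\|<6\rho_k\}$. The Hessian of the $k$th summand is $\rho_k^2(\chi\eta_k''\,w_kw_k^T+O(1))$. So for small $\varepsilon>0$, the Hessian $H$ of $g$ is positive definite off the origin. The function $g$ is $C^1$, strictly convex and superlinear. Hence $g^*$ is $C^1$, and it has Hessian $H^{-1}$ off the origin.

We have $H(y_k)w_k=\lambda_kw_k+o(1)$ with $\lambda_k\to\infty$. Short secants at $y_k$ in the direction $w_k$ show, by Lemma 1, that $Z_g(0,0)=\mathbb R^2$. Thus **(SD) fails for every $K$.**

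On the other hand, for a unit vector $\nu$, the Cauchy–Schwarz inequality gives on $A_k$
$$
\langle\nu,H^{-1}\nu\rangle\ge\frac{\langle\nu,\tau_k\rangle^2}{\langle\tau_k,H\tau_k\rangle}\ge\alpha\frac{\langle\nu,\tau_k\rangle^2}{\rho_k^2},
$$
where $\alpha>0$ is independent of $k$. Outside the annuli, $H\preceq12\|y\|^2I$. By the Borel–Cantelli lemma, almost every $\nu$ satisfies $|\langle\nu,\tau_k\rangle|\ge\rho_k$ for all large $k$. For such $\nu$, the function $g^*$ is $\alpha$-strongly convex along $\nu$ near the origin. If $\ker K^*=\mathbb R\nu$ and $K^*\Delta\mu=0$, this gives
$$
\alpha\|\Delta\mu\|^2\le\langle\Delta\mu,\Delta y\rangle=\langle\Delta\mu,\Delta y-Kd\rangle .
$$
Hence **(LP) holds for almost every $K$.** Definability thus cannot be dropped from Theorem 1(4), although the first assertion of Theorem 2 does not need it.

### 5.3 A question of Benko and Rockafellar

Consider the finite, convex, semialgebraic function
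$$
g(s,t)=\max_{a\ge0}\ \{a|s|+\sqrt a\,|t|-a^2/4\},
$$
and let $Kx=(x,0)$. For $s>0$, the maximizer $a=g_s(s,t)$ solves $s=a/2-|t|/(2\sqrt a)$. Hence $|t|\le a^{3/2}$ and
$$
\frac{ds}{da}=\frac12+\frac{|t|}{4a^{3/2}}\le\frac34.
$$
Since $g(\cdot,t)$ is even and convex, it is $\frac43$-strongly convex for every $t$. So (LD) holds.

For $\lambda>0$, the affine minorant $\lambda^2s+\lambda t-\lambda^4/4$ touches $g$ at both $(\lambda^2/2,0)$ and $(0,\lambda^3)$. These two points share the subgradient $(\lambda^2,\lambda)$. Letting $\lambda\downarrow0$ gives $(1,0)\in Z_{g^*}(0,0)$, so (SP) fails. The thin set in Theorem 1(4) is therefore needed even for semialgebraic functions.

Benko and Rockafellar [11, after Theorem 1.1] ask whether full substability implies strong variational sufficiency, given prox-regularity and their basic constraint qualification. Both side conditions hold here, because $g$ is finite and convex.

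Full substability asks that the minimizer and the optimal value of $g(s,t)-ps$ in $s$ be continuous in $(p,t)$ and Lipschitz in $p$, locally uniformly in $t$. This follows from the uniform strong convexity above.

Strong variational sufficiency would make the subdifferential of $g+\frac\beta2t^2$ strongly monotone near the origin of its graph, for some $\beta\ge0$. For the two points above, the monotonicity pairing equals $\beta\lambda^6$, while the squared distance is at least $\lambda^4/4$. The answer is therefore negative.

## 6 Conclusion

We have extended the equivalence between strong regularity and primal–dual nondegeneracy from cone reducible functions to all proper lsc convex functions. The extension uses a neighborhood form of nondegeneracy and excludes a thin set of operators, and the examples show that such an exclusion is necessary. No operator is excluded for semialgebraic functions, or when one of the kernel equalities (3.3), (3.4) holds. These equalities describe exactly when classical nondegeneracy matches the second-order condition of the opposite problem for every operator.
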